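\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sv}{sv}
\allowdisplaybreaks

\title{Reduced Order Observers for Monocular Visual Inertial Odometry Beyond Epipolar Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recent landmark-free observers for monocular visual-inertial odometry (VIO) estimate velocity and gravity from the differential epipolar constraint. They fail on every straight-line motion, even when the data determine the velocity. This work removes that loss for a calibrated camera and a bias-free inertial measurement unit (IMU). We add nine outputs to the six-dimensional Riccati observer. A filter of fixed size generates them from sums over the bearings and their first derivatives. Suppose that the camera velocity is bounded, its acceleration is bounded and uniformly continuous, the total landmark weight is bounded, and the ranges stay away from zero. The observer is then uniformly globally exponentially stable under an explicit excitation condition that is strictly weaker than the epipolar one. If track durations and weights are also bounded below, the condition is necessary. Moreover, when it fails, the complete measurement record is ambiguous under arbitrarily small noise on arbitrarily long windows, whatever estimator is used. For scenes that are uniformly non-coplanar with the velocity, the condition amounts to persistent acceleration of the camera. This observer needs the angular acceleration if the camera is offset from the IMU. A second observer of fixed size uses no derivative of any measurement. It has the same stability under all the above assumptions, provided that the bearings are sampled fast enough.
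\end{abstract}

\section{Introduction}

A camera and an IMU are often the only navigation sensors on a small vehicle. Filters such as the MSCKF \cite{MSCKF} fuse them efficiently, but rely on linearization about the current estimate. Global convergence can be obtained by treating gravity as an unknown state, which makes the translational dynamics linear. The observers of \cite{Yi,Wang,Boughellaba} follow this route and keep states for every landmark. In particular, the observer of Wang and Tayebi \cite{Wang} is uniformly globally exponentially stable (UGES) when each bearing is persistently exciting.

Optical flow makes it possible to discard the landmark states. Bouazza \emph{et al.} \cite{Bouazza25} extract the direction of motion from the flow and pass it to a Riccati observer for velocity and gravity. Abi, Boughellaba, Wang and Tayebi \cite{Abi} use the differential epipolar constraints directly. They prove that their six-dimensional observer is UGES if the normals to the epipolar planes are persistently exciting \cite[Propositions 1 and 3]{Abi}. Bouazza, Berkane and Hamel \cite[Proposition 1]{Bouazza26} show that this condition is equivalent to uniform observability of the epipolar output, so it cannot be relaxed by a better analysis. It excludes all straight-line motions, and all motions in a plane that contains the landmarks. Observers with landmark states converge on many of these. The question is whether this loss is inherent in a dimension that is independent of the number of landmarks.

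In this work, we show that it is not. Several ingredients are known. Metric scale requires acceleration \cite{Martinelli}. Indelman \emph{et al.} \cite{Indelman} use a three-view constraint in an extended Kalman filter to maintain scale along collinear camera positions, and differential multi-view constraints go back at least to \cite{Astrom}. Spatially pooled flow is combined with acceleration to estimate speed along a line in \cite{Flivver}. Filtering a regression to remove a derivative is standard, and is applied to bearings in \cite{Yi}. Our main observation is that the second-order constraints of any number of landmarks can be summed into nine linear equations in which they cannot cancel. This follows from a sum-of-squares identity and the positivity of the ranges.

We propose two estimation schemes for a bias-free IMU. The first keeps no landmark labels and no per-landmark memory, and it uses the angular acceleration if the camera is offset from the IMU. Under regularity bounds on the motion (Assumption \ref{as1}), it is UGES whenever the new excitation condition \eqref{PE} holds, however short the tracks are. Condition \eqref{PE} follows from the condition of \cite{Abi,Bouazza26}, and also from that of \cite{Wang} imposed on just one landmark. When track durations and weights are bounded below (Assumption \ref{as2}), we prove that \eqref{PE} is necessary, both for this observer and for noise-stable recovery of the velocity from windows of data by any method. The second scheme removes the bearing derivatives, which \cite{Abi} identifies as the cost of order reduction, and also the angular acceleration. It stores two bearings at a time. It is UGES under both assumptions and \eqref{PE}, for all sufficiently small sampling steps.

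\section{Notations and preliminaries}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $x,y\in\mathbb R^3$, $x^\times y=x\times y$ and $\pi(x)=I_3-xx^\top$. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Fix a Frobenius-orthonormal basis of the symmetric $3\times3$ matrices, and let $\sv(X)\in\mathbb R^6$ be the coordinates of the symmetric part of $X$. Then $\sv(xy^\top)^\top\sv(S)=x^\top Sy$ for symmetric $S$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Riccati equation and uniform observability}

Both schemes are built on a system
\begin{equation}\label{ltv}
\dot x=Ax+Bu,\quad y=C(t)x,\qquad
A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\quad B=\begin{bmatrix}I_3\\0\end{bmatrix},
\end{equation}
where $C=[C_1\ C_2]$ and each block has three columns. Its Riccati observer is
\begin{equation}\label{obs}
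\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+K(y-C\hat x),\qquad K=PC^\top Q^{-1},\\
\dot P&=AP+PA^\top-PC^\top Q^{-1}CP+V.
\end{aligned}
\end{equation}
Here $P(0)=P(0)^\top>0$, and $Q(t)$, $V(t)$ are continuous, symmetric, bounded and uniformly positive definite. The error $\tilde x=x-\hat x$ obeys
\begin{equation}\label{err}
\dot{\tilde x}=(A-KC)\tilde x .
\end{equation}
We call \eqref{err} UGES if $\|\tilde x(t)\|\le c\,e^{-\sigma(t-t_0)}\|\tilde x(t_0)\|$ for all solutions and all $t\ge t_0\ge0$, with fixed $c,\sigma>0$.

\begin{lemma}\label{lem:ric}
Let $C$ be piecewise continuous with $\|C\|\le\bar c$. Then \eqref{err} is UGES if and only if there exist $\delta,\mu>0$ such that
\begin{equation}\label{PEC}
\int_t^{t+\delta}C_1^\top C_1\,d\tau\ge\mu I_3,\qquad\forall t\ge0 .
\end{equation}
In that case $K$ is bounded. Its bound and the stability constants depend only on $\bar c,\delta,\mu,P(0)$ and the bounds on $Q$ and $V$.
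\end{lemma}

Sufficiency is essentially known \cite{Bucy,Hamel}. We give a proof in Appendix \ref{app:ric}, because we also need the converse and the dependence of the constants.

\section{Problem Formulation}

\subsection{System dynamics}

The attitude $R\in\mathrm{SO}(3)$, position $p$ and body-frame velocity $v$ of the IMU satisfy
\[
\dot R=R\omega^\times,\qquad \dot p=Rv,\qquad \dot v=-\omega^\times v+R^\top g+a,
\]
where $g$ is gravity. The measured angular velocity $\omega$ and apparent acceleration $a$ are continuous. The camera has a known pose $(R_c,p_c)$ in the body frame. If $p_c\ne0$, we take $\omega$ to be continuously differentiable. The aim is to estimate $v$ and $\eta=R^\top g$.

We work in the non-rotating frame obtained by integrating the gyroscope. Let $\dot{\check R}=\check R\omega^\times$ with $\check R(0)=I_3$, so that $R=R(0)\check R$. In this frame, gravity is the unknown constant $g_0=R(0)^\top g$. The velocity and apparent acceleration of the camera are
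\[
w=\check R(v+\omega\times p_c),\qquad
u=\check R\big(a+\dot\omega\times p_c+\omega\times(\omega\times p_c)\big).
\]
Since $\dot w=g_0+u$, the state $x=[w^\top,g_0^\top]^\top$ has the dynamics \eqref{ltv}. An estimate of $x$ gives $\hat v=\check R^\top\hat w-\omega\times p_c$ and $\hat\eta=\check R^\top\hat g_0$, with the same error norm. For $p_c=0$, the input is just $\check Ra$.

\subsection{Monocular bearing measurements}

Each static landmark $i$ is tracked on an interval $J_i\subset[0,\infty)$, closed on the left and open on the right, and has a constant weight $\gamma_i>0$. A landmark that is lost and found again counts as a new one. Finitely many tracks meet any bounded interval. At time $t$, the sum $\sum_i$ runs over the landmarks with $t\in J_i$. The analysis in \cite{Abi,Bouazza26} concerns the case $J_i=[0,\infty)$.

Let $l_i$ be the range from the camera, assumed positive on the closure of $J_i$, and let $\rho_i=1/l_i$. Let $b_i$ be the measured unit bearing multiplied by $\check RR_c$. From $\frac{d}{dt}(l_ib_i)=-w$, one gets
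\begin{equation}\label{kin}
\dot b_i=-\rho_i\pi(b_i)w,\qquad \dot\rho_i=\rho_i^2\,b_i^\top w .
\end{equation}
Define
\begin{equation}\label{sqm}
s_i=\dot b_i,\qquad q_i=b_i\times s_i,\qquad m_i=\dot s_i+3\|s_i\|^2b_i .
\end{equation}
Here $s_i$ is the derotated optical flow. The vector $m_i$ is used in the analysis only.

\begin{assumption}\label{as1}
The signals $w$ and $\dot w$ are bounded, and $\dot w$ is uniformly continuous. There exist $l_0,\Gamma>0$ such that $l_i\ge l_0$ on $J_i$ and $\sum_i\gamma_i\le\Gamma$ at all times.
\end{assumption}

\begin{assumption}\label{as2}
At most $N$ landmarks are tracked at any time, every track lasts at least $T_0>0$, and $\gamma_i\ge\gamma_0>0$ for all $i$.
\end{assumption}

No upper bound on the ranges is assumed. In this notation, the condition of \cite{Abi,Bouazza26} is that, for some $\delta,\mu>0$,
\begin{equation}\label{PE0}
\int_t^{t+\delta}M\,d\tau\ge\mu I_3,\quad\forall t\ge0,\qquad M:=\sum_i\gamma_iq_iq_i^\top .
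\end{equation}
We replace it by the requirement that, for some $\delta,\mu>0$,
\begin{equation}\label{PE}
\int_t^{t+\delta}E\,d\tau\ge\mu I_3,\quad\forall t\ge0,\qquad E:=\sum_i\gamma_i\big(q_iq_i^\top+m_im_i^\top\big).
\end{equation}

\section{Monocular pooled-flow VIO}\label{sec:pool}

\subsection{Global reduced-order observer for linear velocity and gravity estimation}

Besides the epipolar constraint $q_i^\top w=0$, each landmark satisfies the range-free relation $m_i^\top w=s_i^\top\dot w$. The second derivative $\dot s_i$ enters it with the coefficient $w$, which is common to all landmarks. One can therefore sum over the landmarks first, and then remove the derivative with a single filter. A plain sum may cancel, so we use nine weighted versions of the relation. Define the $9\times3$ matrices
\begin{equation}\label{UYZ}
\begin{gathered}
U_i=\begin{bmatrix}\sv(\pi(b_i))s_i^\top\\ q_is_i^\top\end{bmatrix},\qquad
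Z_i=\begin{bmatrix}\sv(\pi(b_i))s_i^\top\\ 2q_is_i^\top-s_iq_i^\top\end{bmatrix},\\
Y_i=\begin{bmatrix}2\sv(b_is_i^\top)s_i^\top+3\|s_i\|^2\sv(\pi(b_i))b_i^\top\\ 5\|s_i\|^2q_ib_i^\top\end{bmatrix},
\end{gathered}
\end{equation}
which are polynomials in $(b_i,s_i)$, and let $D_i=\dot U_i+Y_i$.

\begin{lemma}\label{lem:id}
On each track, $q_i^\top w=0$ and $D_iw=Z_i\dot w$. Moreover, for every $e\in\mathbb R^3$,
\begin{equation}\label{sos}
\varphi_e^\top D_ie=l_i\,(m_i^\top e)^2+(b_i^\top e)(q_i^\top\dot w)(q_i^\top e),\qquad
\varphi_e:=\begin{bmatrix}-\sv(\dot we^\top)\\ w\times e\end{bmatrix}.
\end{equation}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:id}.

The multiplier $\varphi_e$ does not depend on $i$, and $l_i>0$. Hence $Me=0$ and $\sum_i\gamma_iD_ie=0$ together force $m_i^\top e=0$ for every tracked landmark. In this sense, the summation loses nothing.

Let a bar denote a weighted sum, as in $\bar U=\sum_i\gamma_iU_i$. For $k>0$, consider the filter
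\begin{equation}\label{filter}
\begin{aligned}
\dot\Xi&=-kF_1+\bar Y,\qquad F_1:=\Xi+\bar U,\\
\dot F_2&=-kF_2-F_1-\bar Z,\\
\dot\zeta&=-k\zeta+(F_1+\bar Z)u,
\end{aligned}
\end{equation}
with $\Xi(0)=-\bar U(0)$, $F_2(0)=0$ and $\zeta(0)=0$. When a track starts or ends, the jump of $\bar U$ is subtracted from $\Xi$. Thus $F_1$ is continuous and, between these instants,
\begin{equation}\label{F1}
\dot F_1=-kF_1+\bar D .
\end{equation}
The filter has 63 scalar states, whatever the number of landmarks, and it does not use $\dot s_i$. Since $\bar Dw=\bar Z(g_0+u)$, one has
\[
\frac{d}{dt}(F_1w+F_2g_0-\zeta)=-k\,(F_1w+F_2g_0-\zeta).
\]
The quantity in parentheses vanishes at $t=0$, hence at all times. Together with $Mw=0$, this gives $y=Cx$ with
\begin{equation}\label{out}
C=\begin{bmatrix}M&0\\F_1&F_2\end{bmatrix},\qquad y=\begin{bmatrix}0\\ \zeta\end{bmatrix}.
\end{equation}
The \emph{pooled-flow observer} is \eqref{obs} with the output \eqref{out}. The first block row is the output of \cite{Abi}, written in our coordinates.

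\begin{theorem}\label{th:main}
The error system \eqref{err} of the pooled-flow observer is UGES in each of the following cases.
\begin{itemize}
\item[(i)] Assumption \ref{as1} and condition \eqref{PE} hold. The stability constants then depend only on $\delta,\mu$, the bounds and modulus of continuity in Assumption \ref{as1}, and the design parameters. They do not otherwise depend on the number or duration of the tracks.
\item[(ii)] As in \cite{Abi}, the set of landmarks is fixed, the flows $s_i$ are bounded, and \eqref{PE0} holds.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:main}.

Clearly \eqref{PE0} implies \eqref{PE}. The next proposition compares \eqref{PE} with the condition of \cite{Wang} and gives its geometric meaning. It also covers the \emph{one-row observer}, in which \eqref{UYZ} is replaced by $U_i=Z_i=s_i^\top$ and $Y_i=3\|s_i\|^2b_i^\top$. For that observer $D_i=m_i^\top$, and the filter has seven states.

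\begin{proposition}\label{pr:geo}
Let Assumption \ref{as1} hold.
\begin{itemize}
\item[(i)] Suppose that one landmark is tracked on $[0,\infty)$ and that $\int_t^{t+\delta_1}\pi(b_i)\,d\tau\ge\mu_1I_3$ for some $\delta_1,\mu_1>0$ and all $t\ge0$. Then \eqref{PE} holds.
\item[(ii)] Suppose that there exists $\beta>0$ such that, whenever $w\ne0$,
\begin{equation}\label{scene}
\sum_i\gamma_i\rho_i^2(b_i^\top z)^2\ge\beta\quad\text{for all unit vectors } z\perp w .
\end{equation}
Then \eqref{PE} holds if and only if there exist $\delta_a,\mu_a>0$ such that
\begin{equation}\label{acc}
\int_t^{t+\delta_a}\|\dot w\|^2d\tau\ge\mu_a,\qquad\forall t\ge0 .
\end{equation}
Under \eqref{scene} and \eqref{acc}, the one-row observer is also UGES.
\end{itemize}
\end{proposition}
\noindent\textit{Proof.} See Appendix \ref{app:geo}.

Condition \eqref{scene} is the scene condition used to prove \cite[Proposition 2]{Abi}. There, the direction of $w$ has to keep changing. Here, changes of speed are enough.

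\subsection{Measurement noise and necessity of the excitation condition}

Under \eqref{PE}, the ultimate estimation error is at most proportional to the noise.

\begin{proposition}\label{pr:noise}
Let Assumptions \ref{as1} and \ref{as2} and condition \eqref{PE} hold. There exist $c,\sigma,\nu_0>0$ with the following property. If the pooled-flow observer receives $b_i$, $s_i$ and $u$ with continuous errors of norm at most $\nu\le\nu_0$, then
$\|\tilde x(t)\|\le c\,e^{-\sigma(t-t_0)}\|\tilde x(t_0)\|+c\,\nu$ for all $t\ge t_0\ge0$.
\end{proposition}

\begin{proof}
The matrices $M,\bar U,\bar Y,\bar Z$ are weighted sums of polynomials in bounded signals, so they change by $O(\nu)$. The filter \eqref{filter} is an exponentially stable cascade. By Assumption \ref{as2}, it has a bounded number of jumps per unit time. Since $u$ is bounded, the perturbed output satisfies $C'=C+O(\nu)$ and $y'=y+O(\nu)$. Theorem \ref{th:main} and Lemma \ref{lem:ric} give \eqref{PEC} for $C$, and hence for $C'$ with $\mu/4$ in place of $\mu$ if $\nu_0$ is small. Now $\dot{\tilde x}=(A-K'C')\tilde x-K'(y'-C'x)$, and $y'-C'x=O(\nu)$ because $x$ is bounded. Lemma \ref{lem:ric} and variation of constants give the claim.
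\end{proof}

The following converse applies when \eqref{PE} fails.

\begin{theorem}\label{th:nec}
Let Assumptions \ref{as1} and \ref{as2} hold, and suppose that \eqref{PE} fails for all $\delta,\mu>0$.
\begin{itemize}
\item[(i)] The pooled-flow observer is not UGES, for any admissible $k,P(0),Q,V$.
\item[(ii)] For every $T>0$ there exists $\varepsilon>0$ such that, for every $\nu>0$, there are a window $[t,t+T]$ and a second motion and static scene on it with the following properties. The attitude, gravity, IMU signals and tracking intervals are the same as in the first. All tracked ranges exceed $l_0/2$. On each track, $b_i$, $\dot b_i$ and $\ddot b_i$ differ from the original ones by at most $\nu$. The two velocities differ by a vector of norm $\varepsilon$ throughout the window.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:nec}.

\begin{remark}
Part (ii) is a property of the data, so it applies to estimators of any order. Suppose that an estimator, started at time $t$ from a guess, guaranteed on both motions a velocity error at time $t+T$ of at most $\frac12\|\tilde x(t)\|+o(1)$, with $o(1)\to0$ uniformly as the noise level tends to zero. Give it the exact state and data of the first motion. For the second motion, these are a guess with error $\varepsilon$ and data with noise $\nu$. Then $\varepsilon\le\varepsilon/2+o(1)$, which is impossible. The second scene may contain very distant landmarks. A known upper bound on the ranges, or the recognition of lost landmarks, would be additional information that the theorem does not cover.
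\end{remark}

\subsection{Pose estimation}

The pose observer of \cite[Section IV-B]{Abi} is driven by $(\omega,\hat v,\hat\eta)$ and does not feed back into these estimates. It can be appended to either of our schemes without change. We refer to \cite{Abi} and \cite[Section 4.2]{Bouazza26} for its analysis under exponentially decaying velocity and gravity errors.

\section{Monocular three-view VIO without bearing derivatives}

We now replace the differential constraints by exact constraints on three samples, and process one landmark at a time. Under Assumption \ref{as2}, the tracker can be viewed as $N$ channels, numbered $0,\dots,N-1$, with each track occupying one channel for its whole duration. In this section, the state and input of \eqref{ltv} are
\[
x_0=[w_0^\top,g_0^\top]^\top,\qquad w_0=\check Rv,\qquad u_0=\check Ra,
\]
so $\dot\omega$ is not needed. The velocity estimate is $\hat v=\check R^\top\hat w_0$.

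Fix $h>0$ and let $t_j=(2j+1)h$ for $j\ge0$. The camera displacements from $t_j$ to $t_j\pm h$ are
\[
\Delta^\pm=\pm h\,w_0(t_j)+\tfrac{h^2}{2}g_0+d^\pm,
\]
where the IMU provides
\[
d^\pm=\int_{t_j}^{t_j\pm h}(t_j\pm h-\tau)u_0(\tau)\,d\tau+\big(\check R(t_j\pm h)-\check R(t_j)\big)p_c .
\]
Suppose that a single track occupies channel $j \bmod N$ throughout $[t_j-h,t_j+h]$. Let $b$ and $b^\pm$ be its bearings at $t_j$ and $t_j\pm h$, let $l$ be its range at $t_j$, and set $n^\pm=b^\pm\times(b\times b^\mp)$. Since $lb-\Delta^\pm$ is parallel to $b^\pm$,
\begin{equation}\label{three}
(b\times b^+)^\top\Delta^+=0,\qquad (n^+)^\top\Delta^+=(n^-)^\top\Delta^- .
\end{equation}
Indeed, both sides of the second equation equal $l\,(b\times b^+)^\top(b\times b^-)$. These are the epipolar constraint and the three-view constraint of \cite{Indelman}. They can be written as $H_jx_0(t_j)=y_j$, with
\[
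H_j=\begin{bmatrix}\frac1h(b\times b^+)^\top&\frac12(b\times b^+)^\top\\[2pt]
\frac1{h^2}(n^++n^-)^\top&\frac1{2h}(n^+-n^-)^\top\end{bmatrix},\qquad
y_j=-\begin{bmatrix}\frac1{h^2}(b\times b^+)^\top d^+\\[2pt]
\frac1{h^3}\big((n^+)^\top d^+-(n^-)^\top d^-\big)\end{bmatrix}.
\]
If there is no such track, set $H_j=0$ and $y_j=0$. For $t\in[t_j+h,t_j+3h)$, define
\begin{equation}\label{out3}
C(t)=H_je^{A(t_j-t)},\qquad y(t)=y_j+H_j\int_{t_j}^te^{A(t_j-\tau)}Bu_0(\tau)\,d\tau,
\end{equation}
and let $C=0$ and $y=0$ on $[0,2h)$. This output is causal, and $y=Cx_0$ holds exactly for every $h$. The \emph{three-view observer} is \eqref{obs} with the input $u_0$ and the output \eqref{out3}. It stores two bearings, a channel counter and a fixed number of other scalars.

\begin{theorem}\label{th:three}
Let Assumptions \ref{as1} and \ref{as2} and condition \eqref{PE} hold. There exists $h^*>0$ such that, for every $h\in(0,h^*]$, the error system of the three-view observer is UGES.
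\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:three}.

\begin{remark}
Since \eqref{three} is exact, no truncation error remains, in contrast with numerical differentiation of the bearings. The step has to be small only to preserve excitation. On the other hand, $h^*$ depends on $N$, and the factor $h^{-2}$ in $H_j$ amplifies bearing noise.
\end{remark}

\section{Examples}

In the following examples, $R=I_3$, $p_c=0$ and $\gamma_i=1$.

\emph{Forward motion in a corridor.} Let $p=(2t-\cos t)\mathbf e_1$. Place landmarks at $(n,1,0)$ and $(n,0,1)$ for integers $n$, and track them while $1<n-\mathbf e_1^\top p\le3$. Both assumptions hold, with $N=4$ and $T_0=1/3$. Since $M\mathbf e_1=0$, a constant velocity error along $\mathbf e_1$ is an equilibrium of the error systems of \cite{Abi,Bouazza26}. The result of \cite{Wang} does not apply, as every track is finite. However, \eqref{scene} holds with $\beta=1/50$, and $\dot w=\mathbf e_1\cos t$ satisfies \eqref{acc}. Hence the pooled-flow and one-row observers are UGES, and so is the three-view observer for small $h$.

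\emph{A planar scene.} Let $p=(\cos t,\sin t,0)$, with one landmark at the origin. Then $q_1=\mathbf e_3$ and $m_1=2b_1$. Condition \eqref{PE0} fails, while the mean of $E$ over one period is $\operatorname{diag}(2,2,1)$, so \eqref{PE} holds.

\emph{Cancellation in a plain sum.} Let $p=\mathbf e_1\sin t$, with landmarks at $\pm\mathbf e_2$. Then $M\mathbf e_2=0$ and, by symmetry, $(m_1+m_2)^\top\mathbf e_2=0$. The one-row observer therefore fails. The pooled-flow observer is UGES, by Proposition \ref{pr:geo}(i) and Theorem \ref{th:main}.

\section{Conclusion}

We have shown that monocular VIO observers of fixed dimension need not be limited by epipolar excitation. Under Assumptions \ref{as1} and \ref{as2}, the pooled-flow observer is UGES exactly when \eqref{PE} holds. When \eqref{PE} fails, the measurements are ambiguous under arbitrarily small noise on arbitrarily long windows. Under the same assumptions and with fast enough sampling, \eqref{PE} also suffices for an observer that uses no derivatives. IMU biases and experimental evaluation are not treated here.

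\appendices

\section{Proof of Lemma \ref{lem:ric}}\label{app:ric}

Assume \eqref{PEC}. For $e,f\in\mathbb R^3$ and $T>0$, let $G$ be the $L^2$ norm on $[t,t+T+\delta]$ of the free output $C_1(\tau)(e+(\tau-t)f)+C_2(\tau)f$. Put $c'=\bar c(\delta+1)\sqrt\delta$. The first and last subintervals of length $\delta$ give
\[
G\ge\sqrt\mu\,\|e\|-c'\|f\|,\qquad G\ge\sqrt\mu\,\|e+Tf\|-c'\|f\| .
\]
With $T=(2c'+2)/\sqrt\mu$, their sum yields $\|f\|\le G$, and then $\|e\|\le(1+c')G/\sqrt\mu$. Thus $(A,C)$ is uniformly observable on windows of length $T'=T+\delta$.

By the classical minimum-energy formula, $x^\top P(t)^{-1}x$ is the minimum of
\[
\mathcal E=z(0)^\top P(0)^{-1}z(0)+\int_0^t\big(\xi^\top V^{-1}\xi+z^\top C^\top Q^{-1}Cz\big)d\tau
\]
subject to $\dot z=Az+\xi$ and $z(t)=x$. The path $z(\tau)=\max\{0,\tau-t+1\}x$ shows that the minimum is at most $c\|x\|^2$. Conversely, on the last $\min\{t,T'\}$ time units, any admissible path is within $c\sqrt{\mathcal E}$ of the free solution through $x$. Uniform observability if $t\ge T'$, and the initial cost if $t<T'$, then give $\|x\|^2\le c\mathcal E$. Hence $P$ and $P^{-1}$ are bounded in terms of the stated quantities. The function $\mathcal L=\tilde x^\top P^{-1}\tilde x$ satisfies $\dot{\mathcal L}\le-\tilde x^\top P^{-1}VP^{-1}\tilde x$, which proves UGES.

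Now assume UGES, and let $\Psi$ be the transition matrix of \eqref{err}. Since $\dot P=(A-KC)P+PA^\top+V$,
\[
P(t)=\Psi(t,0)P(0)e^{A^\top t}+\int_0^t\Psi(t,\tau)V(\tau)e^{A^\top(t-\tau)}d\tau .
\]
As $e^{A^\top t}$ grows only linearly, $P$ and $K$ are bounded. For a unit vector $e$, the constant $z=[e^\top,0]^\top$ solves $\dot z=(A-KC)z+KC_1e$. Therefore $1\le c\exp(-\sigma\delta)+c\int_t^{t+\delta}\|C_1e\|\,d\tau$. Taking $\delta$ large and applying the Cauchy--Schwarz inequality gives \eqref{PEC}.

\section{Proof of Lemma \ref{lem:id}}\label{app:id}

We drop the index $i$, and write $\pi=\pi(b)$ and $n=w\times e$. By \eqref{kin}, $s=-\rho\pi w$, $q=-\rho\,b\times w$ and $\rho\,s^\top w=-\|s\|^2$. Differentiating $s$, with $\dot\pi=-sb^\top-bs^\top$, gives
\[
\dot s=-\rho\pi\dot w+2\rho(b^\top w)s-\|s\|^2b .
\]
Since $\rho\,q\times w=\rho(b^\top w)s+\|s\|^2b$, it follows that $m=\rho(2q\times w-\pi\dot w)$. Hence
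\begin{equation}\label{qm}
q^\top e=-\rho\,b^\top n,\qquad m^\top e=\rho\,(2q^\top n-\dot w^\top\pi e).
\end{equation}
The choice $e=w$ gives $q^\top w=0$ and $m^\top w=s^\top\dot w$. The choice $e=q$ gives $q^\top m=-\rho\,q^\top\dot w$.

The upper block of $D$ is $\sv(\pi)m^\top$, because $\frac{d}{dt}\sv(\pi)=-2\sv(bs^\top)$. For the lower block, note that $\dot q=b\times m$ and $\pi m=m-2\|s\|^2b$. Thus
\[
\dot qs^\top+q\dot s^\top+5\|s\|^2qb^\top=2qm^\top+b^\times\big((\pi m)s^\top-s(\pi m)^\top\big).
\]
The last factor equals $(s\times\pi m)^\times=(q^\top m)b^\times$, and $(b^\times)^2=-\pi$. Consequently,
\begin{equation}\label{D}
D=\begin{bmatrix}\sv(\pi)m^\top\\ 2qm^\top-(q^\top m)\pi\end{bmatrix}.
\end{equation}
Now $m^\top w=s^\top\dot w$ and $(q^\top m)\pi w=s\,q^\top\dot w$, which proves $Dw=Z\dot w$. Finally, since $n^\top e=0$,
\[
\varphi_e^\top De=(m^\top e)(2q^\top n-\dot w^\top\pi e)+(q^\top m)(b^\top n)(b^\top e).
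\]
By \eqref{qm}, the first term is $l(m^\top e)^2$, and $(q^\top m)(b^\top n)=(q^\top\dot w)(q^\top e)$. This is \eqref{sos}.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

In case (ii), $M,\bar U,\bar Y,\bar Z$ are bounded and have no jumps. By \eqref{filter}, $C$ is bounded. For a unit vector $e$, one has $\int_t^{t+\delta}\|Me\|^2\ge\delta^{-1}(\int_t^{t+\delta}e^\top Me)^2\ge\mu^2/\delta$. Hence Lemma \ref{lem:ric} applies.

For case (i), we first bound the input of the filter in terms of its output. Let $I=[t,t+\delta+2]$ and $\chi(\tau)=\min\{1,\operatorname{dist}(\tau,\partial I)\}$. Let $f$ be absolutely continuous with $\dot f+kf$ bounded, and let $\varphi$ be bounded with modulus of continuity $\theta$. We claim that, for $0<r\le1$,
\begin{equation}\label{smooth}
\Big|\int_I\chi\,\varphi^\top(\dot f+kf)\,d\tau\Big|\le c\Big(\frac{\|f\|_{L^2(I)}}{r}+\theta(r)\Big),
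\end{equation}
where $c$ depends only on $\delta$, $k$ and the two bounds. Indeed, the average $\varphi_r(\tau)=r^{-1}\int_\tau^{\tau+r}\varphi$ satisfies $\|\varphi_r-\varphi\|\le\theta(r)$ and $\|\dot\varphi_r\|\le c/r$. Replacing $\varphi$ by $\varphi_r$ changes the integral by at most $c\theta(r)$. Integration by parts turns the new integral into $\int_I\big(k\chi\varphi_r-\frac{d}{d\tau}(\chi\varphi_r)\big)^\top f$, and \eqref{smooth} follows.

Under Assumption \ref{as1}, the vectors $s_i,q_i,m_i$ are uniformly bounded. So are $M$, $\bar Z$ and, by \eqref{D}, $\bar D$. Hence $C$ is bounded, by \eqref{F1} and \eqref{filter}. The functions $\varphi_e$ with $\|e\|=1$ have a common bound and a common modulus of continuity $\theta$.

Fix a unit vector $e$, let $\epsilon=\|C_1e\|_{L^2(I)}$, and suppose that $\epsilon\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{qsmall}
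\int_I\sum_i\gamma_i(q_i^\top e)^2=\int_Ie^\top Me\le c\epsilon,\qquad
\int_I\sum_i\gamma_i|q_i^\top e|\le c\sqrt\epsilon .
\end{equation}
Multiply \eqref{sos} by $\chi\gamma_i$, sum over $i$ and integrate. Apply \eqref{smooth} with $\varphi=\varphi_e$ and $f=F_1e$, for which $\dot f+kf=\bar De$. This gives
\[
l_0\int_I\chi\sum_i\gamma_i(m_i^\top e)^2\le c\big(\epsilon/r+\theta(r)+\sqrt\epsilon\big).
\]
Since $\chi=1$ on an interval of length $\delta$, \eqref{PE} and \eqref{qsmall} imply $\mu\le c(\epsilon/r+\theta(r)+\sqrt\epsilon)$. Fix $r$ such that $c\theta(r)\le\mu/2$. Then $\epsilon$ has a positive lower bound that is independent of $t$ and $e$. Thus \eqref{PEC} holds on windows of length $\delta+2$. All constants above depend only on the quantities listed in the theorem, and Lemma \ref{lem:ric} completes the proof.

\section{Proof of Proposition \ref{pr:geo}}\label{app:geo}

We first describe the tracks that do not excite a given direction.

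\begin{lemma}\label{lem:line}
Let $b$ be a $C^2$ curve of unit vectors on an interval $J$, with $s,q,m$ as in \eqref{sqm}. Suppose that $q^\top e=m^\top e=0$ on $J$ for a fixed unit vector $e$. Then either $b$ is constant, or $\lambda(t)b(t)=z_0-te$ on $J$ for a continuous function $\lambda$ and a vector $z_0$ with $z_0\times e\ne0$.
\end{lemma}

\begin{proof}
If $b$ is not constant, let $J'$ be a component of $\{t\in J:s\ne0\}$. On $J'$, the vectors $b,s,q$ form an orthogonal basis, so $e=\kappa b-\lambda s$ with $\kappa,\lambda$ of class $C^1$. Differentiating and taking the inner product with $s$ gives $\lambda s^\top\dot s=(\kappa-\dot\lambda)\|s\|^2$. Since $b^\top m=2\|s\|^2$,
\[
0=m^\top e=2\kappa\|s\|^2-\lambda s^\top\dot s=(\kappa+\dot\lambda)\|s\|^2 .
\]
Hence $\frac{d}{dt}(\lambda b)=-\kappa b+\lambda s=-e$, that is, $\lambda b=z_0-te$ on $J'$. If $z_0\times e=0$, then $b$ is constant on $J'$, a contradiction. So $\|s\|=\|z_0\times e\|/\|z_0-te\|^2$ cannot tend to zero at a finite endpoint of $J'$. Therefore $J'=J$.
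\end{proof}

Under Assumption \ref{as1}, the time shifts of $w$ are precompact in $C^1$ on compact intervals, by the Arzel\`a--Ascoli theorem. Also, $s_i,\dot s_i,q_i,m_i$ are polynomials in $(b_i,\rho_i,w,\dot w)$. We use both facts here and in Appendix \ref{app:nec}.

(i) If \eqref{PE} fails, there are times $t_j$ and unit vectors $e_j$ with $\int_{t_j}^{t_j+j}e_j^\top Ee_j\to0$. Shift time by $t_j$. Along a subsequence, $e_j\to e$, and $(w,\dot w,b_i,\rho_i)$ converges locally uniformly on $[0,\infty)$. Hence $b_i$ converges locally in $C^2$ to a curve $b^*$ that satisfies the hypothesis of Lemma \ref{lem:line}. In both cases of that lemma, $b^*(t)$ has a limit as $t\to\infty$. This contradicts $\int_t^{t+\delta_1}\pi(b^*)\ge\mu_1I_3$, which $b^*$ inherits from $b_i$.

(ii) Suppose that \eqref{acc} fails. For any $\delta>0$, there are times $t_j$ with $\int_{t_j}^{t_j+\delta}\|\dot w\|^2\to0$. Choose unit vectors $e_j$ with $w(t_j)\times e_j=0$. Then $w\times e_j\to0$ uniformly on these windows, and \eqref{qm} gives $\int_{t_j}^{t_j+\delta}e_j^\top Ee_j\to0$. So \eqref{PE} fails.

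Now let \eqref{acc} hold, and suppose that either \eqref{PE} fails or the one-row observer is not UGES. The output matrix of that observer is bounded, so Lemma \ref{lem:ric} applies to it. There are then windows $I_j$ of length $\delta_a+2$ and unit vectors $e_j$ such that, respectively, $\int_{I_j}e_j^\top Ee_j\to0$ or $\|C_1e_j\|_{L^2(I_j)}\to0$. Put $\alpha_j=\dot w^\top e_j$ and $n_j=w\times e_j$, and let $\chi_j$ be the cutoff of Appendix \ref{app:main} on $I_j$. In both cases,
\begin{equation}\label{two}
\int_{I_j}e_j^\top Me_j\to0,\qquad\int_{I_j}\chi_j\alpha_j\sum_i\gamma_im_i^\top e_j\to0 .
\end{equation}
The second limit follows from the Cauchy--Schwarz inequality in the first case. In the second case, it follows from \eqref{smooth} with $\varphi=\alpha_j$, on letting $j\to\infty$ and then $r\to0$.

By \eqref{qm} and \eqref{scene}, $e_j^\top Me_j\ge\beta\|n_j\|^2$. Thus $n_j\to0$ in $L^2(I_j)$ and, by precompactness, in $C^1(I_j)$. It follows that, uniformly on $I_j$ and in $i$,
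\[
\dot w=\alpha_je_j+o(1),\qquad m_i^\top e_j=-\rho_i\alpha_j\,e_j^\top\pi(b_i)e_j+o(1).
\]
Where $w\neq0$, choose a unit vector $z$ orthogonal to $w$ and $e_j$. Then $e_j^\top\pi(b_i)e_j\ge(b_i^\top z)^2$ and $\rho_i\ge l_0\rho_i^2$, so $\sum_i\gamma_i\rho_i\,e_j^\top\pi(b_i)e_j\ge l_0\beta$. On the set where $w=0$, one has $\alpha_j=0$ almost everywhere. Hence \eqref{two} gives $\int_{I_j}\chi_j\alpha_j^2\to0$, and so $\int_{I_j}\chi_j\|\dot w\|^2\to0$. This contradicts \eqref{acc}.

\section{Proof of Theorem \ref{th:nec}}\label{app:nec}

Fix $T>0$. Since \eqref{PE} fails, there are times $t_j\ge T_0$ and unit vectors $e_j$ such that $\int_{t_j-T_0}^{t_j+T+T_0}e_j^\top Ee_j\to0$. Shift time by $t_j$, keep the tracks that meet $[0,T]$, and truncate them to $W=[-T_0,T+T_0]$. Each truncated track has length at least $T_0$, so there are at most $N(T+2T_0)/T_0$ of them.

Pass to a subsequence along which their number is constant, $e_j\to e$, and $w\to w^*$ in $C^1(W)$. We may also assume that the endpoints of the $i$-th track converge to those of a compact interval $J_i^*$, and that $(b_i,\rho_i)$ converges at the midpoint $\tau_i$ of $J_i^*$. Let $(b_i^*,\rho_i^*)$ solve \eqref{kin}, driven by $w^*$, from this limit value. By continuous dependence, $0\le\rho_i^*\le1/l_0$ wherever this solution is defined in the interior of $J_i^*$. It therefore exists on a compact neighborhood of $J_i^*$ in $W$, and $b_i\to b_i^*$ in $C^2$ on that neighborhood. Since $\gamma_i\ge\gamma_0$, the limit satisfies $(q_i^*)^\top e=(m_i^*)^\top e=0$ on $J_i^*$. Thus Lemma \ref{lem:line} applies to every $b_i^*$.

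(i) In both cases of Lemma \ref{lem:line}, $b_i^*$ stays in a plane through the origin, so $(q_i^*)^\top m_i^*=0$. By \eqref{D}, $\bar De_j\to0$ uniformly on $[0,T]$, and likewise $Me_j\to0$. Since $F_1$ is bounded, \eqref{F1} gives
\[
\limsup_{j\to\infty}\int_0^T\|C_1e_j\|^2d\tau\le\frac{\sup_t\|F_1(t)\|^2}{2k}.
\]
The right side does not depend on $T$, whereas \eqref{PEC} would give the lower bound $\mu\lfloor T/\delta\rfloor$. So \eqref{PEC} fails, and Lemma \ref{lem:ric} gives the claim.

(ii) If $b_i^*$ is constant on $J_i^*$, set $\rho_i'=0$. Otherwise $\rho_i^*>0$ on $J_i^*$, because a solution of \eqref{kin} whose inverse range vanishes once is constant. In that case, $\frac{d}{dt}(\lambda_ib_i^*)=-e$ by Lemma \ref{lem:line}. Choose $\varepsilon>0$ such that $1/\rho_i^*+\varepsilon\lambda_i\ge3l_0/4$ on $J_i^*$ for each of these finitely many tracks, and set $\rho_i'=(1/\rho_i^*+\varepsilon\lambda_i)^{-1}$. Then $\frac{d}{dt}(b_i^*/\rho_i')=-(w^*+\varepsilon e)$. In both cases, $(b_i^*,\rho_i')$ solves \eqref{kin} on $J_i^*$, driven by $w^*+\varepsilon e$.

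On the $j$-th window, define the second motion by the same attitude and the body-frame velocity $v+\varepsilon\check R^\top e$. This adds a constant inertial velocity, so gravity and the IMU signals are unchanged, and the camera velocity is $w+\varepsilon e$. Place the $i$-th static landmark so that, at time $\tau_i$, it has bearing $b_i^*(\tau_i)$ and inverse range $\rho_i'(\tau_i)+1/j>0$. By continuous dependence, its bearing and inverse range converge to the continuation of $(b_i^*,\rho_i')$ on a neighborhood of $J_i^*$ in $W$, and the bearing converges in $C^2$.

For large $j$, the new tracked ranges therefore exceed $l_0/2$. The limits of the original and new bearings agree on $J_i^*$, together with their first two derivatives, and the tracks converge to $J_i^*$. Hence the $C^2$ distance between the two bearings on each track tends to zero. Since $\varepsilon$ does not depend on $j$, it remains to take $j$ large for the given $\nu$.

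\section{Proof of Theorem \ref{th:three}}\label{app:three}

Under Assumption \ref{as1}, the functions $\dot s_i$ have a common bound and a common modulus of continuity on their tracks. The following expansions at $t_j$, as $h\to0$, are therefore uniform in $j$:
\[
\begin{gathered}
b^\pm=b\pm hs+\tfrac{h^2}2\dot s+o(h^2),\\
b^\top b^\pm=1-\tfrac{h^2}2\|s\|^2+o(h^2),\qquad
(b^+)^\top b^-=1-2h^2\|s\|^2+o(h^2).
\end{gathered}
\]
Since $n^\pm=((b^+)^\top b^-)b-(b^\top b^\pm)b^\mp$, one obtains $n^\pm=\pm hs-\frac{h^2}2m+o(h^2)$. Hence, whenever a track is used,
\[
H_j=\begin{bmatrix}q^\top&0\\-m^\top&s^\top\end{bmatrix}+o(1).
\]
In particular, $C$ is bounded. By \eqref{out3}, $C_1$ equals the first three columns of $H_j$ on $[t_j+h,t_j+3h)$.

Fix a unit vector $e$. For each channel $r$, let $f_r(\tau)=(q_i^\top e)^2+(m_i^\top e)^2$ if landmark $i$ occupies the channel at time $\tau$, and let $f_r(\tau)=0$ if it is vacant. By Assumption \ref{as2}, a bounded number of tracks start or end in any window of fixed length. Between these instants, the $f_r$ have a common bound and modulus of continuity. For all but a bounded number of indices $j$ per window, $\|C_1e\|^2=f_{j\bmod N}(t_j)+o(1)$ on the corresponding interval of length $2h$. The instants $t_j$ of one channel are $2Nh$ apart. Comparing Riemann sums with integrals, and using $\gamma_i\le\Gamma$ and \eqref{PE}, gives
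\[
\int_t^{t+\delta}\|C_1e\|^2d\tau=\frac1N\sum_{r=0}^{N-1}\int_t^{t+\delta}f_r\,d\tau+o(1)\ge\frac{\mu}{N\Gamma}+o(1),
\]
uniformly in $t$ and $e$. Thus \eqref{PEC} holds for all sufficiently small $h$, and Lemma \ref{lem:ric} completes the proof.

\end{document}
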